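# Exact Mean-Square Deviation of Decentralized RLS with Data-Adaptive Censoring under Collective Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censoring-based decentralized recursive least-squares (CD-RLS) algorithms save computation and communication by skipping data with small innovations. Wang, Yu, Ling, Berberidis and Giannakis introduced three such algorithms and bounded their squared mean-root deviation by $O(\ln t/t)$, assuming that every node can identify the parameter alone. This paper determines the exact asymptotics of the same algorithms. The mean-square deviation, a stronger metric, is shown to equal $(\operatorname{tr}\Sigma+o(1))/t$ for an explicit matrix $\Sigma$. The normalized error is asymptotically Gaussian, and all its moments converge. Only the network as a whole must identify the parameter, regressors may be temporally dependent, and nothing is assumed about the iterates. The admissible step sizes are enlarged, and for the first algorithm both step-size thresholds are proved sharp.

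## I. Introduction

When a network solves a regression problem from streaming data, each least-squares update costs $O(p^2)$ operations per node and a round of messages. Data-adaptive censoring lowers this cost by discarding observations that the current estimate already predicts well. To choose how much to censor, a designer needs to know how much accuracy is lost. This paper computes that loss for the three CD-RLS algorithms of [1].

### A. Related works

The closest work is [1], whose main theorem bounds the squared mean-root deviation (SMRD) of CD-RLS-1 and CD-RLS-2 by $O(\ln t/t)$. The SMRD is a lower bound on the mean-square deviation (MSD), so that theorem does not control the MSD. It requires a positive definite regressor covariance at every node. It also assumes two properties of the algorithm itself: that the censored Gram matrices are ergodic and grow linearly, and that censoring decisions are uncorrelated with the noise. The companion result for CD-RLS-3 further assumes bounded iterates. We know of no sharper analysis of these algorithms.

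For a single node retaining a fraction $q$ of its data, [2, Prop. 3] places the MSD between $1$ and $1/q$ times the least-squares value. Uncensored decentralized RLS with a forgetting factor is studied in [3] through an averaged model.

Collective observability has been treated for other algorithms. The diffusion least-squares method of [4] needs far weaker excitation than is assumed here. In our setting its almost sure bound is $O(\ln t/t)$. The estimator of [5] is asymptotically efficient for fixed observation matrices. Both process every datum and exchange $p\times p$ matrices. The event-triggered gradient method of [6] exchanges only estimates, and with step size of order $1/t$ its guarantee is an MSD of $o(t^{-2\delta})$ for suitable $\delta<1/2$. These results do not cover innovation-based censoring, which makes the gain matrices depend on the estimation error.

### B. Contributions and organization

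We improve the theorems of [1] in three respects, without changing the algorithms.

1. The bound $O(\ln t/t)$ on the SMRD is replaced by the exact $1/t$ asymptotics of the MSD, together with a central limit theorem and an almost sure rate.
2. Every local covariance may be singular, and the hypotheses on the algorithm's own trajectory are removed.
3. The step-size ranges are enlarged, with sharp thresholds for CD-RLS-1.

Several tools are borrowed. The quadratic Lyapunov function is that of [1]. The treatment of delays follows the descent argument for asynchronous gradient methods [7]. Decoupling fast and slow variables, and describing a limit covariance by a Lyapunov equation, are standard in stochastic approximation [8], [9].

Section II recalls the algorithms. Section III states the results and their consequences. Proofs are in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $A^\dagger$ is the pseudoinverse, and $A^{\dagger/2}:=(A^\dagger)^{1/2}$. We write $\Delta x(t):=x(t)-x(t-1)$. Dropping the node index stacks vectors and places matrices on a block diagonal. The standard Gaussian density is $\phi$, and $Q(z):=\int_z^\infty\phi$.

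## II. Context and Algorithms

### A. Problem statement

A connected undirected graph has $J$ nodes with neighborhoods $\mathcal N_j$. Let $L$ be the Kronecker product of its Laplacian with $I_p$, and let $\ell:=\|L\|$. At slot $t\ge1$, node $j$ observes $h_j(t)\in\mathbb R^p$ and
$$x_j(t)=h_j^T(t)s_0+\epsilon_j(t).$$
Its estimate $s_j(t)$ has error $e_j(t):=s_j(t)-s_0$. The two metrics are
$$\mathrm{SMRD}(t):=(E\|e(t)\|)^2\ \le\ \mathrm{MSD}(t):=E\|e(t)\|^2 .$$

### B. The three censoring strategies

Fix a threshold $\tau\ge0$, a step size $\rho>0$, deterministic initial estimates, and $\Phi_j(0)=\gamma^{-1}I_p$ with $\gamma>0$. Let $\sigma_j^2>0$ be the noise variance at node $j$. All three algorithms have the form
$$
\begin{aligned}
c_j(t)&=\mathbb 1\{|x_j(t)-h_j^T(t)s_j(t-1)|>\tau\sigma_j\},\\
\Phi_j(t)&=\Phi_j(t-1)+c_j(t)h_j(t)h_j^T(t),\\
\delta_j(t)&=\textstyle\sum_{j'\in\mathcal N_j}[s_j(t-1)-s_{j'}(t-d_{jj'}(t))],\\
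\Phi_j(t)\Delta s_j(t)&=c_j(t)h_j(t)[x_j(t)-h_j^T(t)s_j(t-1)]-\rho\,b_j(t)\delta_j(t).
\end{aligned}\tag{1}
$$
The delays satisfy $1\le d_{jj'}(t)\le d$, and $s(t):=s(0)$ for $t<0$.

- **CD-RLS-1** has $b_j(t)=1$ and $d=1$.
- **CD-RLS-2** has $b_j(t)=c_j(t)$ and $d=1$.
- **CD-RLS-3** has $b_j(t)=c_j(t)$ and a finite delay bound $d$. We allow the delays to be any functions of the data through slot $t$.

These are the recursions analyzed in Appendices B and C of [1]. As there, the forgetting factor is one and the variances are known.

## III. Performance Analysis

### A. Assumptions and limiting quantities

Let $\mathcal F_t$ be generated by the noise through slot $t$ and the regressors through slot $t+1$.

**(as1)** *The vector $\epsilon(t)\sim\mathcal N(0,\operatorname{diag}\{\sigma_j^2\})$ is independent of $\mathcal F_{t-1}$.*

**(as2)** *There are deterministic matrices $R_j\succeq0$ and constants $K,C_0$ such that $\|h_j(t)\|\le K$, $h_j(t)\in\operatorname{range}R_j$, and, for all $s\ge0$, $n\ge1$ and $x>0$,*
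$$\Pr\Big(\Big\|\sum_{r=s+1}^{s+n}[h_j(r)h_j^T(r)-R_j]\Big\|>x\Big)\le C_0e^{-x^2/(C_0n)}.$$

**(as3)** *$\sum_jR_j\succ0$.*

The proofs in [1] treat the noise as white and each regressor as independent of the past. For bounded, temporally independent regressors with $E[h_jh_j^T]=R_j$, (as2) follows from Hoeffding's inequality. By the bounded-differences inequality, it also holds for regressors formed from a stable autoregression with bounded i.i.d. input, as in the experiments of [1]. Without (as3), $s_0$ is not identifiable.

The next assumption is optional. It holds for i.i.d. regressors that are independent of the noise and have a density on $\operatorname{range}R_j$.

**(as4)** *The sequence $\{h(t)\}$ is i.i.d. and independent of the noise, and $\Pr(v^Th_j(1)=0)=0$ for every $j$ and every nonzero $v\in\operatorname{range}R_j$.*

Censoring enters the limit through two numbers,
$$q:=2Q(\tau),\qquad \kappa:=q+2\tau\phi(\tau).$$
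Let $\Pi=\operatorname{diag}\{\Pi_j\}$ be the orthogonal projector onto the range of $R=\operatorname{diag}\{R_j\}$. Put $\Pi^\perp:=I-\Pi$, and let $\mu$ be the smallest nonzero eigenvalue of $R$. Define
$$L_0:=\Pi^\perp L\Pi^\perp,\qquad \ell_0:=\|L_0\|,\qquad G:=\Pi-L_0^\dagger L\Pi,\qquad S:=G^TLG .$$
Connectivity and (as3) make $L_0$ positive definite on $\operatorname{range}\Pi^\perp$. Hence
$$\Pi G=\Pi,\qquad LG=S=\Pi L\Pi-\Pi LL_0^\dagger L\Pi,\qquad 0\preceq S\preceq\ell\,\Pi.\tag{2}$$
Thus $S$ is the Schur complement of $L$ that eliminates the locally unobserved directions, a block form of Kron reduction. If all $R_j\succ0$, then $\ell_0=0$, $G=I$ and $S=L$.

Set $\bar\rho:=\rho$ for CD-RLS-1 and $\bar\rho:=q\rho$ for CD-RLS-2 and CD-RLS-3. The matrix $M:=(\kappa-q/2)I+\bar\rho R^{\dagger/2}SR^{\dagger/2}$ is positive definite. Define $\Omega$ and $\Sigma$ by
$$M\Omega+\Omega M=\frac\kappa q\operatorname{diag}\{\sigma_j^2\Pi_j\},\qquad \Sigma:=GR^{\dagger/2}\Omega R^{\dagger/2}G^T\ne0.\tag{3}$$

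### B. Convergence analysis

**Theorem 1.** *Let (as1)–(as3) hold, and suppose $(2d-1)\rho\gamma\ell_0<2$. For CD-RLS-2 and CD-RLS-3, suppose also that*
$$\rho\le\rho_*:=\frac{4(1+q)\kappa\mu}{(1-q)^2\ell}\in(0,\infty].$$
*Then each of the three algorithms has the following properties.*

*(a) Almost surely $\|e(t)\|^2=O(\ln\ln t/t)$, and $\sqrt t\,e(t)$ converges in distribution to $\mathcal N(0,\Sigma)$.*

*(b) If in addition either $(2d-1)\rho\gamma\ell\le2$ or (as4) holds, then all moments of $\sqrt t\,e(t)$ converge to those of $\mathcal N(0,\Sigma)$. In particular,*
$$\mathrm{MSD}(t)=\frac{\operatorname{tr}\Sigma+o(1)}t,$$
*and $t\,\mathrm{SMRD}(t)$ has a finite positive limit.*

The proof is in Appendix B. Table I compares the step-size ranges in the case covered by [1], where all $R_j\succ0$.

**Table I.** Admissible step sizes when all $R_j\succ0$.

| Algorithm | SMRD bound of [1] | Theorem 1(b) without (as4) | Theorem 1(a), or 1(b) with (as4) |
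|---|---|---|---|
| CD-RLS-1 | $\rho<\frac1{\gamma\ell}$ | $\rho\le\frac2{\gamma\ell}$ | every $\rho>0$ |
| CD-RLS-2 | $\rho<\rho_0$ | $\rho\le\min\{\rho_*,\frac2{\gamma\ell}\}$ | $\rho\le\rho_*$ |
| CD-RLS-3 | $\rho<\rho_0$, bounded iterates | $\rho\le\min\{\rho_*,\frac2{(2d-1)\gamma\ell}\}$ | $\rho\le\rho_*$ |

**Remark 1.** The constant $\rho_0$ of [1, App. B] is at most $q\mu/[2\ell(1+\gamma K^2)]$. Since $\mu\le K^2$, it follows that
$$\rho_0\le\frac1{2\gamma\ell},\qquad \frac{\rho_*}{\rho_0}\ge\frac{8(1+q)\kappa}{q(1-q)^2}\ge8 .$$
The ratio exceeds $67$ at the censoring ratio $1-q=0.6$ used in [1]. If bounded iterates are assumed for CD-RLS-3, as in [1], the proof gives part (b) without its additional hypothesis.

For CD-RLS-1, neither of the two thresholds in Theorem 1 can be raised.

**Theorem 2.** *Consider CD-RLS-1. In each case below, there is a hyperplane such that the conclusion holds for every $s(0)$ outside it.*

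*(a) If (as1)–(as3) hold and $\rho\gamma\ell_0>2$, then $\sup_t\|e(t)\|=\infty$ almost surely.*

*(b) If $\rho\gamma\ell>2$, there are i.i.d. regressors satisfying (as1)–(as3), with all $R_j\succ0$, for which the SMRD grows at least exponentially although $e(t)\to0$ almost surely.*

### C. Effect of the threshold and the step size

If all $R_j\succ0$ and all $\sigma_j=\sigma$, then (3) becomes
$$\Sigma=\frac{\kappa\sigma^2}{q}\big[(2\kappa-q)R+2\bar\rho L\big]^{-1}.\tag{4}$$

*Cost of censoring.* For one node, censoring multiplies the asymptotic least-squares MSD by exactly $\kappa/[q(2\kappa-q)]$. At $q=0.4$ this is about $1.62$, whereas [2] gives the interval $[1,2.5]$.

*Cost of saving messages.* CD-RLS-3 has the same limit as CD-RLS-2, so its outdated information costs nothing to first order. Both match CD-RLS-1 run with step size $q\rho$.

*Gain from cooperation.* For CD-RLS-2 and CD-RLS-3 with $\rho<\rho_0$, we have $2\bar\rho L\preceq q^2R$. At $q=0.4$, cooperation in that range lowers the asymptotic MSD by less than $11\%$ on every network. Larger step sizes are therefore needed for a substantial gain. When the $R_j$ are equal, $\operatorname{tr}\Sigma$ tends to $1/J$ of its noncooperative value as $\rho\to\infty$. Under (as4), CD-RLS-1 can come arbitrarily close to this limit.

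## IV. Concluding Remarks

The three CD-RLS algorithms have MSD of exact order $1/t$, with an explicit constant, even when no node can identify the parameter alone. The step-size thresholds are sharp for CD-RLS-1. We do not know whether the bound $\rho_*$ or the delay factor $2d-1$ is needed for the other two algorithms. Forgetting factors below one and estimated noise variances are not covered.

## Appendix A: Auxiliary Results

The letter $C$ denotes deterministic constants independent of $t$, and $E_t:=E[\,\cdot\mid\mathcal F_t]$. Adapting the stochastic domination notation of random matrix theory, we write $X(t)\prec Y(t)$ if
$$\sup_{t\ge1}\,t^{-\eta}\|X(t)\|/Y(t)$$
has finite moments of all orders for every $\eta>0$. This relation respects sums and products. A union bound gives $\epsilon^*(t):=\max_{r\le t}\|\epsilon(r)\|\prec1$.

For martingale differences and $k\ge2$, Rosenthal's inequality [10, Thm. 2.12] states that
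$$E\Big\|\sum X(r)\Big\|^k\le C_k\Big\{E\Big(\sum E_{r-1}\|X(r)\|^2\Big)^{k/2}+\sum E\|X(r)\|^k\Big\}.$$

Call a sequence $X$ *balanced* if
$$\max_{0\le s<s+n\le t}n^{-1/2}\Big\|\sum_{r=s+1}^{s+n}X(r)\Big\|\prec1 .$$
By a union bound, it suffices that these normalized sums be bounded in every $L^k$, uniformly in $s$ and $n$. Thus $h_jh_j^T-R_j$ is balanced by (as2). Call a martingale difference sequence *dominated* if $\|X(r)\|\le C(1+\|\epsilon(r)\|)$. Such sequences are balanced by Rosenthal's inequality.

**Lemma 1.** *(a) Let $X$ be balanced, let $\alpha\in[0,1/2]$, and let $\Lambda(t)\ge1$ be nondecreasing and possibly random. If $\Theta(t)\prec\Lambda(t)t^{-\alpha}$ and $\Delta\Theta(t)\prec\Lambda(t)/t$, then*
$$\sum_{r\le t}X(r)\Theta(r-1)\prec\Lambda(t)\,t^{(1-\alpha)/2}.$$

*(b) If $X$ is a dominated martingale difference sequence and $v(t):=\sum_{r\le t}E_{r-1}\|X(r)\|^2$, then $\sum_{r\le t}X(r)\prec(1+v(t))^{1/2}$.*

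*Proof.* (a) Cut each dyadic range $[n,2n)\cap[1,t]$ into at most $\lceil n^\alpha\rceil$ blocks of length at most $b=\lceil n^{1-\alpha}\rceil$. By summation by parts, each block contributes $\prec\Lambda(t)b^{1/2}(n^{-\alpha}+b/n)$, uniformly over blocks. The range therefore contributes $\prec\Lambda(t)n^{(1-\alpha)/2}$. Now sum over dyadic $n\le t$.

(b) For each integer $n\ge1$, the sum $\sum_{r\le t}X(r)\mathbb 1\{v(r)\le n\}$ is a martingale. Its $k$th moment is at most $C_k\,t\,n^{k/2}$ by Rosenthal's inequality. Take a union bound over $t$ and $n\le Ct+1$, with $k$ large. Since $v(t)\le Ct$, we may then choose $n=\max\{1,\lceil v(t)\rceil\}$. ∎

The next lemma quantifies the correlation between censoring and noise.

**Lemma 2.** *Let $\zeta\sim\mathcal N(0,1)$ and $c^a:=\mathbb 1\{|\zeta-a|>\tau\}$. Put $\pi(a):=E[c^a]$ and $g(a):=-E[c^a\zeta]$. Then $E[c^0\zeta^2]=\kappa$, and for all real $a$,*
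$$0\le\pi(a)-q\le Ca^2,\qquad |g(a)-(\kappa-q)a|\le C|a|^3,$$
$$E[\,|c^a-c^0|\,\zeta^2]\le C|a|,\qquad a^2\pi(a)+2ag(a)\ge\kappa a^2 .$$

*Proof.* Integration gives $E[c^0\zeta^2]=\kappa$, $\pi(a)=Q(\tau-a)+Q(\tau+a)$ and $g(a)=\phi(\tau-a)-\phi(\tau+a)=\pi'(a)$. The function $g$ is odd, $ag(a)\ge0$, and $g'(0)=\kappa-q$. Taylor's theorem gives the first two bounds. The third holds because $c^a$ and $c^0$ differ on a set of length at most $2|a|$, and $x^2\phi(x)$ is bounded.

For the last bound, let $a>0$. The norm of a Gaussian vector in $\mathbb R^3$ with identity covariance and mean of length $a$ has density $(x/a)[\phi(x-a)-\phi(x+a)]$ on $x>0$. It therefore exceeds $\tau$ with probability $\pi(a)+g(a)/a$. The Gaussian measure of a centered ball is largest when the mean is zero, so this probability is at least its limit $\kappa$ at $a=0$. Multiply by $a^2$ and add $ag(a)\ge0$. Negative $a$ follows by symmetry. ∎

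To handle delays, define
$$\mathcal L_tx:=Lx(t-1)+\sum_{k=1}^{d-1}A_k(t)\Delta x(t-k).$$
Here block $(j,j')$ of $A_k(t)$ equals $I_p$ if $j'\in\mathcal N_j$ and $d_{jj'}(t)>k$, and is zero otherwise. Then $\delta(t)=\mathcal L_te$.

**Lemma 3.** *Let $P\in\{I,\Pi^\perp\}$ and $\ell_P:=\|PLP\|$, and suppose $\omega:=[2/(\rho\gamma)-(2d-1)\ell_P]/d\ge0$. Let $x(t-d),\dots,x(t)\in\operatorname{range}P$ satisfy*
$$\Delta x(t)=-DP\mathcal L_tx+f,$$
*where $0\preceq D\preceq\rho\gamma I$ commutes with $P$. Define the seminorm*
$$|x|_t^2:=x^T(t)Lx(t)+(\ell_P+\omega)\sum_{k=0}^{d-2}(d-1-k)\|\Delta x(t-k)\|^2 .$$
*Then $\|\mathcal L_tx\|\le C|x|_{t-1}$ and $|x|_t\le|x|_{t-1}+C\|f\|$. If $P=\Pi^\perp$ and $\omega>0$, then $\|x(t)\|\le C|x|_t$, and there is a constant $\vartheta\in(0,1)$ such that $|x|_t\le\vartheta|x|_{t-1}+C\|f\|$ whenever $D=\rho\gamma I$.*

*Proof.* The bound on $\mathcal L_tx$ is immediate from the definition. The bound on $x(t)$ holds because $L_0$ is positive definite on $\operatorname{range}\Pi^\perp$. For the other two claims, the triangle inequality lets us take $f=0$.

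Let $n$ be the largest degree of a node whose block of $P$ is nonzero. Each block row and block column of $PA_k(t)P$ has at most $n$ nonzero blocks, each of norm at most one. The diagonal blocks of $PLP$ show that $n\le\ell_P$. Hence $\|PA_k(t)P\|\le\ell_P$.

Write $y=\Delta x(t)$ and $Y=\sum_{k=1}^{d-1}\|\Delta x(t-k)\|^2$. Since $D^2\preceq\rho\gamma D$, we have $y^T\mathcal L_tx\le-\|y\|^2/(\rho\gamma)$. Therefore
$$\Delta(x^TLx)(t)=2y^TLx(t-1)+y^TLy\le\Big(d\ell_P-\frac2{\rho\gamma}\Big)\|y\|^2+\ell_PY .$$
The other part of $|x|_t^2$ changes by $(\ell_P+\omega)[(d-1)\|y\|^2-Y]$. Adding the two gives
$$|x|_t^2\le|x|_{t-1}^2-\omega(\|y\|^2+Y).$$
If $P=\Pi^\perp$ and $D=\rho\gamma I$, the recursion gives $\|L_0x(t-1)\|^2\le C(\|y\|^2+Y)$. Then $|x|_{t-1}^2\le C(\|y\|^2+Y)$, which yields the contraction. ∎

## Appendix B: Proof of Theorem 1

Define
$$u:=\Pi e,\qquad z:=e-Gu\in\operatorname{range}\Pi^\perp,\qquad m(t):=\max\Big\{1,\max_{0\le r\le t}\|e(r)\|\Big\}.$$
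Let $B(t):=\operatorname{diag}\{b_j(t)I_p\}$ and $a_j(t):=h_j^T(t)u_j(t-1)/\sigma_j$. The argument $t$ is omitted where it is clear. Since $h_j\in\operatorname{range}R_j$, the matrix $\Phi(t)$ commutes with $\Pi$, and $\Phi(t)\Pi^\perp=\gamma^{-1}\Pi^\perp$. Recursion (1) becomes
$$\Phi_j(t)\Delta e_j(t)=c_jh_j(\epsilon_j-\sigma_ja_j)-\rho b_j\delta_j .\tag{5}$$
By (as1), $E_{t-1}[c_j]=\pi(a_j)$ and $E_{t-1}[c_j\epsilon_j]=-\sigma_jg(a_j)$. The proof has six stages.

**Stage 1: growth of $\Phi(t)$.** Since $\pi\ge q$,
$$\Phi_j(t)\succeq qtR_j+q\sum_{r\le t}(h_jh_j^T-R_j)+\sum_{r\le t}(c_j-\pi(a_j))h_jh_j^T .$$
Both sums are supported on $\operatorname{range}R_j$. By (as2) and Azuma's inequality, each of the last two terms has norm at most $q\mu t/4$, except with probability $Ce^{-t/C}$. Hence there is a random integer $T\ge1$ with
$$\Pr(T>t)\le Ce^{-t/C},\qquad \|\Phi^{-1}(t)\Pi\|\le C/t\quad(t\ge T).\tag{6}$$
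As $\Phi^{-1}(t)\preceq\gamma I$, we obtain $\Phi^{-1}(t)\Pi\prec1/t$.

Call a slot *full* if every $c_j=1$. Given the past, this has probability at least $q^J$. Let $n(t)$ be one plus the length of the longest run of non-full slots up to $t$. Then $\Pr(n(t)>k)\le t(1-q^J)^k$, so $n(t)\prec1$. This stage uses no condition on $\rho$.

**Stage 2: the unobserved directions.** From (5),
$$\|\Delta u_j(t)\|\le C\|\Phi_j^{-1}(t)\Pi_j\|\,(m(t-1)+\|\epsilon(t)\|),\qquad\text{so}\qquad\Delta u(t)\prec m(t)/t.\tag{7}$$
By (2),
$$\delta(t)=\mathcal L_tz+Su(t-1)+\sum_{k=1}^{d-1}A_k(t)G\Delta u(t-k).$$
Also $\Delta z=\Pi^\perp\Delta e-\Pi^\perp G\Delta u$ and $\Pi^\perp S=0$. Projecting (5) therefore gives
$$\Delta z(t)=-\rho\gamma B(t)\Pi^\perp\mathcal L_tz+f(t),\qquad\|f(t)\|\le C\sum_{k=0}^{d-1}\|\Delta u(t-k)\| .$$
Lemma 3 applies with $P=\Pi^\perp$ and $\omega>0$, and it contracts at every full slot. Thus
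$$|z|_t\le C\vartheta^{t/n(t)}+C\sum_{r\le t}\vartheta^{(t-r)/n(t)}\|f(r)\| .$$
Since $1/r\le(1+t-r)/t$, we have $\sum_{r\le t}\vartheta^{(t-r)/n(t)}/r\le Cn^2(t)/t$. Consequently
$$z(t)\prec m(t)/t,\qquad\delta(t)-Su(t-1)\prec m(t)/t.\tag{8}$$

We also need a crude growth bound. Put $N(t):=1+\sum_{r\le t}\|\Delta u(r)\|$. The nonexpansive bound of Lemma 3 gives $m(t)\le CN(t)$. For $T<r\le t$, (6) and (7) then give
$$N(r)+\epsilon^*(t)\le(1+C/r)\,[N(r-1)+\epsilon^*(t)].$$
As $N(T)\le3Tm(T)$, for all $t\ge1$ we have
$$m(t)\le Ct^C\,[Tm(T)+\epsilon^*(t)].\tag{9}$$

**Stage 3: boundedness and a first rate.** Let $V(t):=u^T(t)\Phi(t)u(t)$, and abbreviate $u=u(t-1)$. Expanding $V$ with (5), and using (7), (8) and $\|\Phi(t)\|\le Ct$, gives $\Delta V(t)-Y(t)\prec m^2(t)/t$, where
$$Y(t):=\sum_jc_j(2\sigma_ja_j\epsilon_j-\sigma_j^2a_j^2)-2\rho\,u^TB(t)Su .$$

Let $\bar B:=E_{t-1}[B(t)]$. We claim that
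$$-2\rho\,u^T\bar BSu\le\kappa\,u^TRu.\tag{10}$$
For CD-RLS-1 the left side is nonpositive. For the other two algorithms, $\bar B=\frac{1+q}2I+B'$ with $\|B'\|\le\frac{1-q}2$. With $y=\|S^{1/2}u\|$, completing the square gives
$$u^T\bar BSu\ge\frac{1+q}2y^2-\frac{1-q}2\sqrt\ell\,\|u\|\,y\ge-\frac{(1-q)^2\ell}{8(1+q)}\|u\|^2 .$$
Now (10) follows from $\rho\le\rho_*$ and $\mu\|u\|^2\le u^TRu$.

The last inequality of Lemma 2 and (10) yield
$$E_{t-1}[Y(t)]\le-\kappa\sum_ju_j^T(h_jh_j^T-R_j)u_j .$$
The right side is quadratic in $u$ with balanced coefficients. Likewise, $Y(t)-E_{t-1}[Y(t)]$ is a sum of linear and quadratic terms in $u$ whose coefficients are dominated martingale differences. Apply Lemma 1(a) to the entries of $u$ and $uu^T$, with $\alpha=0$ and $\Lambda=m^2$. This gives $V(t)\prec m^2(t)t^{1/2}$. Since $\|u(t)\|^2\le\|\Phi^{-1}(t)\Pi\|V(t)$, it follows with (8) that
$$e(t)\prec m(t)\,t^{-1/4}.$$

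In particular, $\|e(t)\|\le Zm(t)t^{-1/5}$ for some $Z\ge1$ with all moments finite. For $t>T_1:=\lceil Z^5\rceil$ we get $\|e(t)\|<m(t)$, and hence $m(t)=m(t-1)$. Therefore
$$W:=\sup_tm(t)=m(T_1)<\infty\quad\text{almost surely}.$$
By (9), *if $m(T)$ has all moments finite, then so does $W$.*

**Stage 4: linearization.** Write $X\prec_WY$ if $X\prec W^kY$ for some fixed $k$. We know that $\Delta u(t)\prec_W1/t$. Suppose that $u(t)\prec_Wt^{-\alpha}$ with $\alpha\in\{1/4,1/2\}$. Stage 3 gives this for $\alpha=1/4$.

From (5),
$$\Delta(\Phi_ju_j)(t)=c_jh_j\epsilon_j-\rho b_j\Pi_j\delta_j.\tag{11}$$
Define $\xi_j(t):=h_j(t)\epsilon_j(t)\mathbb 1\{|\epsilon_j(t)|>\tau\sigma_j\}$, a dominated martingale difference sequence. Sum (11) over time and make four replacements, each with error $\prec_Wt^{(1-\alpha)/2}$. Note that $\sum_{r\le t}\|u(r-1)\|^3\prec_Wt^{1/4}$ is within this error.

1. Replace $\Phi(t)u(t)$ by $qtRu(t)$. Indeed, $h_jh_j^T-R_j$ and $(c_j-\pi(a_j))h_jh_j^T$ are balanced, and $\sum_{r\le t}(\pi(a_j)-q)\prec_Wt^{1/2}$ by Lemma 2. Thus $\Phi(t)-qtR\prec_Wt^{1/2}$, and the error is $\prec_Wt^{1/2-\alpha}$.

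2. Replace $\sum_r(c_jh_j\epsilon_j-E_{r-1}[c_jh_j\epsilon_j])$ by $\sum_r\xi_j(r)$. By Lemma 2, the difference of the summands has conditional second moment at most $C\|u(r-1)\|$. Lemma 1(b) applies with $v(t)\prec_Wt^{1-\alpha}$.

3. Replace $\sum_rE_{r-1}[c_jh_j\epsilon_j]$ by $-(\kappa-q)R_j\sum_ru_j(r-1)$. By Lemma 2, each summand equals $-(\kappa-q)h_jh_j^Tu_j(r-1)+O(\|u(r-1)\|^3)$. Lemma 1(a) handles $h_jh_j^T-R_j$.

4. Replace $\rho\sum_rB(r)\Pi\delta(r)$ by $\bar\rho S\sum_ru(r-1)$. First use (8), then apply Lemma 1(a) to $B-\bar B$, and finally use $\|\rho\bar B-\bar\rho I\|\le C\|u(r-1)\|^2$.

With $F:=(\kappa-q)R+\bar\rho S\succeq0$, the result is
$$qtRu(t)+F\sum_{r=1}^{t-1}u(r)-\sum_{r=1}^t\xi(r)\prec_Wt^{(1-\alpha)/2}.\tag{12}$$

Suppose a sequence $x(t)\in\operatorname{range}\Pi$ solves $qtRx(t)+F\sum_{r=1}^{t-1}x(r)=f(t)$. Then
$$\|x(t)\|\le\frac Ct\Big(\|f(t)\|+\sum_{r=1}^{t-1}\frac{\|f(r)\|}r\Big).\tag{13}$$
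To see this, diagonalize $\Gamma:=q^{-1}R^{\dagger/2}FR^{\dagger/2}\succeq0$. The equation reduces to scalar equations $tx(t)+\lambda X(t-1)=f(t)$, with $\lambda\ge0$ and $X(t)=\sum_{r=1}^tx(r)$. Then $X(t)=(1-\lambda/t)X(t-1)+f(t)/t$. Products of consecutive factors $1-\lambda/t$ are uniformly bounded, which proves (13).

Let $w(t)$ be the solution for $f(t)=\sum_{r\le t}\xi(r)$. By (13), $w(t)\prec t^{-1/2}$. By (12) and (13), $u(t)-w(t)\prec_Wt^{-(1+\alpha)/2}$. Taking $\alpha=1/4$ shows that $u(t)\prec_Wt^{-1/2}$. We may therefore take $\alpha=1/2$, and with (8) we obtain
$$e(t)-Gw(t)\prec_Wt^{-3/4}.\tag{14}$$

**Stage 5: the limit law.** Differencing the equation for $w$ and iterating gives
$$\sqrt t\,R^{1/2}w(t)=\frac1{q\sqrt t}\sum_{r=1}^t\Psi(t,r)R^{\dagger/2}\xi(r),\qquad\Psi(t,r):=\prod_{i=r}^{t-1}\Big(I-\frac\Gamma i\Big).\tag{15}$$
The deterministic matrices $\Psi(t,r)$ are uniformly bounded. For each $\eta>0$, on the range $\eta t\le r\le t$ they have uniformly bounded variation in $r$, and $\Psi(t,r)-(r/t)^\Gamma\to0$ uniformly.

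Moreover, $E_{r-1}[\xi\xi^T]=\kappa\operatorname{diag}\{\sigma_j^2h_jh_j^T\}$, and the partial sums of $h_jh_j^T-R_j$ are almost surely $o(t)$. By summation by parts, the conditional covariances of the summands in (15) add up, almost surely in the limit, to
$$\frac\kappa{q^2}\int_0^1x^\Gamma\operatorname{diag}\{\sigma_j^2\Pi_j\}\,x^\Gamma\,dx .$$
Since $M=q(\Gamma+I/2)$ on $\operatorname{range}\Pi$, this matrix solves (3), so it equals $\Omega$.

The fourth moments of the summands add up to $O(1/t)$, which gives the conditional Lindeberg condition. The martingale central limit theorem [10, Cor. 3.1] shows that (15) converges in distribution to $\mathcal N(0,\Omega)$. By (14), $\sqrt t\,e(t)$ converges in distribution to $\mathcal N(0,\Sigma)$.

Each coordinate of $\xi_j(r)$ is conditionally symmetric and bounded by $K|\epsilon_j(r)|$, so it is conditionally sub-Gaussian. The exponential maximal inequality at dyadic times and the Borel–Cantelli lemma give $\sum_{r\le t}\xi(r)=O(\sqrt{t\ln\ln t})$ almost surely. With (13) and (14), this proves part (a).

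**Stage 6: moments.** By Rosenthal's inequality, (15) is bounded in every $L^k$. If $W$ has all moments finite, (14) shows the same for $\sqrt t\,e(t)$, and part (b) follows by uniform integrability. By Stage 3, it remains to show that $m(T)$ has all moments finite.

*Case 1: $(2d-1)\rho\gamma\ell\le2$.* Recursion (5) has the form in Lemma 3, with $P=I$, $D=\rho B(t)\Phi^{-1}(t)$ and
$$\|f(t)\|\le C\nu(t)(\|e(t-1)\|+\|\epsilon(t)\|),\qquad\nu(t):=\max_jc_j\|\Phi_j^{-1}(t)h_j\| .$$
The matrix inversion lemma gives
$$-\Delta\operatorname{tr}\Phi_j^{-1}(t)=\frac{c_j\|\Phi_j^{-1}(t-1)h_j\|^2}{1+h_j^T\Phi_j^{-1}(t-1)h_j}\ge c_j\|\Phi_j^{-1}(t)h_j\|^2.\tag{16}$$
Hence $\sum_t\nu^2(t)\le Jp\gamma$, and $\sum_{r\le t}\nu(r)\le\sqrt{Jp\gamma t}$.

Fix the realized matrices $D$ and $A_k(t)$. The recursion is then linear in the state $\chi(t):=(e(t),\dots,e(t-d+1))$. When $f=0$, Lemma 3 bounds every increment of a solution by $C$ times the norm of its initial state. The transition matrix from slot $r$ to slot $t$ thus has norm at most $C(1+t-r)\le C_\eta e^{\eta(t-r)}$, for any $\eta>0$. Variation of constants and Gronwall's inequality, applied to $e^{-\eta t}\|\chi(t)\|$, give
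$$m(t)\le C_\eta(1+\epsilon^*(t))\exp(\eta t+C_\eta\sqrt t).$$
Since $\eta$ is arbitrary and $T$ has an exponential tail, every moment of $m(T)$ is finite.

*Case 2: (as4) holds.* Fix $\eta\in(0,1)$ and $H\ge1$. Call slot $t\ge0$ *critical* if some node has both $\|u_j(t)\|>H$ and $\|\Phi_j^{-1}(t)\Pi_j\|>\eta$. Let $n_c$ be the total number of critical slots.

Suppose that neither $t-1$ nor $t$ is critical. Since $\Phi_j^{-1}$ is nonincreasing, each node has $\|\Phi_j^{-1}(t)\Pi_j\|\le\eta$ or $\|\Delta u_j(t)\|\le2H$. By (7) and $m\le CN$,
$$N(t)\le(1+C_1\eta)N(t-1)+C_1\|\epsilon(t)\|+2JH,$$
where $C_1$ does not depend on $\eta$ or $H$. At every slot, $N(t)\le(1+C_1\gamma)N(t-1)+C_1\gamma\|\epsilon(t)\|$. Therefore
$$m(T)\le CT(H+\epsilon^*(T))\,e^{C_1\eta T}(1+C_1\gamma)^{2n_c}.\tag{17}$$

At a critical slot $t$, take the first node $j$ that makes it critical. Let $v_1=u_j(t)/\|u_j(t)\|$, and let $v_2$ be a leading unit eigenvector of $\Phi_j^{-1}(t)\Pi_j$. For a constant $x>0$, call the slot a *success* if
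$$|v_1^Th_j(t+1)|>x,\qquad|v_2^Th_j(t+1)|>x,\qquad|\epsilon_j(t+1)|<Hx-\tau\sigma_j .$$
By (as4) and compactness, $\Pr(|v^Th_j|\le x)\to0$ as $x\to0$, uniformly over unit vectors $v\in\operatorname{range}R_j$. Given $\theta\in(0,1)$, choose $x$ small and then $H$ large. Conditionally on the data through slot $t$, failure then has probability at most $\theta$.

A success forces $c_j(t+1)=1$. By (16), it lowers $\operatorname{tr}\Phi^{-1}$ by at least $\eta^2x^2/(1+\gamma K^2)$. The number of successes is thus at most a deterministic integer $n_0$. A union bound over the positions of the failures gives
$$\Pr(n_c\ge n)\le2^n\theta^{\,n-n_0}.$$
For any given moment, choose $\eta$ and $\theta$ small enough. Then (6), (17) and Hölder's inequality show that this moment of $m(T)$ is finite. ∎

## Appendix C: Proof of Theorem 2

**Part (a).** We keep the notation of Appendix B. The bounds (6) and (7) hold for every $\rho$.

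Let $v$ be a unit eigenvector of $L_0$ with eigenvalue $\ell_0$. Put $\lambda:=1-\rho\gamma\ell_0<-1$, $y:=-G^Tv\in\operatorname{range}\Pi$ and $\psi(t):=v^Tz(t)$. For CD-RLS-1, $\Delta z(t)=-\rho\gamma L_0z(t-1)-\Pi^\perp G\Delta u(t)$. Hence
$$\psi(t)=\lambda\psi(t-1)+y^T\Delta u(t).$$
If $y=0$, then $\psi(t)=\lambda^tv^Te(0)$, which is unbounded unless $v^Te(0)=0$.

Now suppose $y_j\ne0$ for some $j$. It suffices to show that $\mathcal E:=\{\sup_tm(t)\le H,\ T\le H\}$ has probability zero for each integer $H$. On $\mathcal E$ the sequence $\psi$ is bounded, so $\psi(t)=-\sum_{k\ge1}\lambda^{-k}y^T\Delta u(t+k)$. By (6) and (7), on $\mathcal E$ and for $t\ge H$,
$$t|\psi(t)|\le\Xi(t):=C\sum_{k\ge1}|\lambda|^{-k}(H+\|\epsilon(t+k)\|).\tag{18}$$
The variable $\Xi(t)$ is independent of $\mathcal F_t$, and its law does not depend on $t$. Choose $H'$ with $\Pr(\Xi(t)\le H')\ge1/2$.

Define the $\mathcal F_{t-1}$-measurable variable
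$$\beta(t):=t\,y_j^T[\Phi_j(t-1)+h_j(t)h_j^T(t)]^{-1}h_j(t).$$
By the matrix inversion lemma, $y_j^T\Phi_j^{-1}(t)y_j$ decreases by at most $(1+\gamma K^2)\beta^2(t)/t^2$ at slot $t$. By (6), it tends to zero. Thus
$$\frac{\|y_j\|^2}{\gamma^{-1}+K^2t}\le y_j^T\Phi_j^{-1}(t)y_j\le\frac{1+\gamma K^2}t\sup_{r>t}\beta^2(r).$$
So there is a deterministic $\beta_0>0$ such that, almost surely, $|\beta(t)|\ge\beta_0$ infinitely often.

Let $t\ge H$, and condition on $\mathcal F_{t-1}$ with $|\beta(t)|\ge\beta_0$ and $m(t-1)\le H$. Fix the noise of the other nodes at slot $t$. On the half-line $\epsilon_j(t)>KH+\tau\sigma_j$ we have $c_j(t)=1$, and $t\psi(t)$ is affine in $\epsilon_j(t)$ with slope $\beta(t)$. Therefore $t|\psi(t)|>H'$ on this half-line, except on an interval of length at most $2H'/\beta_0$. The remaining set has Gaussian measure at least some constant $p_0>0$.

By (18), $\Pr(\mathcal E\mid\mathcal F_{t-1})\le1-p_0/2$ at every such slot. Almost surely on $\mathcal E$ there are infinitely many such slots. But Lévy's zero–one law gives $\Pr(\mathcal E\mid\mathcal F_{t-1})\to1$ almost surely on $\mathcal E$. Hence $\Pr(\mathcal E)=0$.

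**Part (b).** Choose $\theta\in(0,1)$ with $\theta(\rho\gamma\ell-1)>1$. At each slot, independently of everything else, let all regressors vanish with probability $\theta$, and otherwise let each be uniform on the unit sphere. Then all $R_j\succ0$, so $\ell_0=0$, and Theorem 1(a) gives $e(t)\to0$ almost surely.

With probability $\theta^t$ all regressors vanish through slot $t$, and in that case $e(t)=(I-\rho\gamma L)^te(0)$. If $v$ is a unit eigenvector of $L$ with eigenvalue $\ell$, it follows that
$$E\|e(t)\|\ge[\theta(\rho\gamma\ell-1)]^t\,|v^Te(0)| .$$
This grows exponentially unless $v^Te(0)=0$. ∎
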